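\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title[OMF for dependent data without smoothness]{Online matrix factorization for dependent data: convergence of the dictionaries and sharp rates without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
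Online Matrix Factorization (OMF) learns a dictionary from a data stream while storing only two small auxiliary matrices. Lyu, Needell and Balzano proved that for Markovian data the dictionaries approach the set of stationary points of the expected loss, provided that the loss is smooth and the surrogates are uniformly strongly convex. We remove the smoothness assumption, allow non-Markovian streams, and improve the best known sample complexity of the algorithm from $\tilde O(\eps^{-8})$ to $\tilde O(\eps^{-4})$. For tame problems, which include finitely supported data with semialgebraic constraints, we prove that the dictionaries converge almost surely to a single stationary point. In this case the complexity improves to $\tilde O(\eps^{-3})$ without variance reduction, and the exponent $3$ is optimal for the algorithm among power-law weights. For the classical weights $1/t$, a convex constraint set and Markovian data, we also remove uniform strong convexity: it suffices that one surrogate is strictly convex. The results apply to Network Dictionary Learning.
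\end{abstract}

\maketitle

\section{Introduction}

Large data sets are easier to store and to interpret when each observation can be assembled from a few recurring patterns. Matrix factorization looks for these patterns by approximating a data matrix $X\in\R^{d\times n}$ with the product of a dictionary $W\in\R^{d\times r}$ and a code $H\in\R^{r\times n}$. When the data arrive as a stream, the standard method is the Online Matrix Factorization (OMF) algorithm of Mairal, Bach, Ponce and Sapiro \cite{MBPS}. It codes each new matrix with the current dictionary, adds the result with weight $w_t$ to a quadratic surrogate, and minimizes that surrogate.

The analysis in \cite{MBPS} is for independent data. Lyu, Needell and Balzano \cite[Thm.~4.1]{LNB} extended it to functions of a Markov chain, so that it applies to the output of a Monte Carlo sampler. Their theorem shows that the dictionaries $W_t$ approach the set of stationary points of the expected loss. It inherits two hypotheses from \cite{MBPS}: the loss has a Lipschitz gradient, called (C1) in \cite{LNB}, and the surrogates are uniformly strongly convex, called (C2). The first can fail when optimal codes are not unique. The second concerns the whole future of the run. The theorem gives no rate, and it does not say whether the sequence $W_t$ converges.

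\subsection{Theoretical contribution}

We strengthen \cite[Thm.~4.1]{LNB} in three ways, all for the same algorithm.

Theorem \ref{thm:general} removes (C1) and the Markov property. It allows weights $w_t=t^{-\beta}$ with $\beta>1/2$, where \cite{LNB} needs $\beta>3/4$. It also shows that $\tilde O(\eps^{-4})$ samples suffice to reach an $\eps$-stationary point.

Theorem \ref{thm:tame} concerns tame problems, a class that contains both applications in \cite{LNB}. Here every $\beta>0$ gives convergence to the stationary set, and for $\beta>2/3$ the sequence $W_t$ has a limit. The choice $\beta=2/3$ gives the complexity $\tilde O(\eps^{-3})$. The exponent in our rate is exact for every $\beta\in(0,1)$ (Proposition \ref{prop:sharp}).

Theorem \ref{thm:balanced} treats the weights $w_t=1/t$ and convex constraints of \cite{MBPS}, with Markovian data. It removes (C1) and replaces (C2) by the invertibility of a single matrix at a single time. Without this last condition the conclusion can fail (Example \ref{ex:singular}).

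The closest later work is that of Lyu \cite{Lyu}, who obtained the first nonconvex rates for stochastic majorization-minimization, a family containing OMF. Under smoothness his bound for the expected loss amounts to $\tilde O(\eps^{-8})$ samples, or $\tilde O(\eps^{-4})$ if the iterates stay in the interior of the constraint set (see \cite[Table~1]{AL}). Better bounds under constraints have been obtained by changing the algorithm. For smooth losses and dependent data, projected stochastic gradient descent needs $\tilde O(\eps^{-4})$ samples \cite{AL}, and a variance-reduced conditional gradient method needs $\tilde O(\eps^{-3})$ for the Frank--Wolfe gap \cite{Peng}. On a finite data set one can reach $O(\eps^{-2})$ by storing a surrogate for every data point \cite{PL}, which is impractical for the state spaces in \cite{LNB}. The recent framework \cite{DFHW} includes OMF but assumes that codes and dictionary updates are unique.

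Convergence to a single point is known for stochastic gradient descent on smooth {\L}ojasiewicz functions \cite{Tadic,DK}, and the threshold $2/3$ appears in \cite{DK}. See \cite{ALM} for local results with dependent data, and \cite{CS} for deterministic subgradient descent. We know of no such result for OMF, even with independent data. Our constants depend on the dimension, and in Theorem \ref{thm:tame} they depend on the loss in a non-explicit way.

The proof in \cite{LNB} conditions on a distant past. For Theorems \ref{thm:general} and \ref{thm:tame} we use probability only once, to bound partial sums of the centered losses, and then argue along each path. The main observation is that the gap $G_t$ between the surrogate and the empirical loss cannot fall quickly, and that it controls the $1/2$-H\"older norm of the trajectory on the time scale $\sum_t w_t$. The noise has the same regularity. A dyadic decomposition, borrowed from Young integration and the sewing lemma \cite{FH}, then shows that the noise enters the descent inequality only through its square (Lemma \ref{lem:key}). This step takes no derivative of the loss.

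\section{Background}

\subsection{Algorithm for online matrix factorization}

Fix constraint sets $\cC\subseteq\R^{d\times r}$ and $\cC'\subseteq\R^{r\times n}$, parameters $\lambda,\rho\ge0$, and weights $w_t\in(0,1]$. Starting from $W_0\in\cC$, $A_0=0$ and $B_0=0$, the algorithm processes the data matrix $X_t$ as follows:
\begin{equation}\label{eq:omf}
\begin{cases}
H_t\in\argmin_{H\in\cC'}\ \|X_t-W_{t-1}H\|^2+\lambda\|H\|_1,\\
A_t=(1-w_t)A_{t-1}+w_t(H_tH_t^T+\rho I),\\
B_t=(1-w_t)B_{t-1}+w_t(H_tX_t^T+\rho W_{t-1}^T),\\
W_t\in\argmin_{W\in\cC}\ \tr(WA_tW^T)-2\tr(WB_t)\\
\qquad\quad\text{subject to }\langle B_t^T-WA_t,\,W_{t-1}-W\rangle\le0.
\end{cases}
\end{equation}
Ties may be broken by any measurable rule that does not look at the future.

For $\rho=0$ this is exactly the scheme of \cite{LNB}, and all our theorems include that case. The last constraint was introduced there to handle nonconvex $\cC$. A positive $\rho$ adds a proximal term to the surrogates, a standard device in majorization-minimization \cite{Mairal}. It enforces (C2) without changing the objective.

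\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|W\|_A^2=\tr(WAW^T)$. For $0\le s\le t$ put
\[
\eta_{s,t}=\sum_{k=s+1}^t w_k,\qquad \Pi_{s,t}=\prod_{k=s+1}^t(1-w_k)\ge1-\eta_{s,t}.
\]
The letters $c,C$ denote positive constants that do not depend on time and may change from line to line. The symbol $\tilde O$ hides logarithmic factors.

\section{Preliminary discussions}

\subsection{Expected, empirical and surrogate losses}

For a probability measure $\pi$ on data matrices, the loss and the \emph{expected loss} are
\[
\ell(X,W)=\min_{H\in\cC'}\ \|X-WH\|^2+\lambda\|H\|_1,\qquad f(W)=\int\ell(X,W)\,\pi(dX).
\]
Write $\ell_t=\ell(X_t,\cdot)$ and
\[
q_t(W)=\|X_t-WH_t\|^2+\lambda\|H_t\|_1+\rho\|W-W_{t-1}\|^2.
\]
Then $q_t\ge\ell_t$, with equality at $W_{t-1}$. The \emph{empirical} and \emph{surrogate} losses are defined by $f_0=\hat f_0=0$ and
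\[
f_t=(1-w_t)f_{t-1}+w_t\ell_t,\qquad \hat f_t=(1-w_t)\hat f_{t-1}+w_tq_t.
\]
Up to an additive constant, $\hat f_t$ is the quadratic function minimized in \eqref{eq:omf}. Its gradient is $\nabla\hat f_t(W)=2(WA_t-B_t^T)$.

\subsection{Stationarity without smoothness}

Under our assumptions $f$ is locally Lipschitz and $\cC$ has finitely many components, each convex. Let $\partial f$ be the Clarke subdifferential \cite{Clarke}, and let $\mathcal N_\cC(W)$ be the normal cone at $W$ of the component containing $W$. A point $W\in\cC$ is \emph{stationary} if $0\in\partial f(W)+\mathcal N_\cC(W)$. We measure the failure of this condition by
\[
\sigma(W)=\inf\big\{\|W'-W\|+\|Z+N\|:\ W'\in\R^{d\times r},\ Z\in\partial f(W'),\ N\in\mathcal N_\cC(W)\big\}.
\]
Both set-valued maps have closed graphs and $\partial f$ is locally bounded. Hence $\sigma$ is bounded and lower semicontinuous on $\cC$, and it vanishes exactly at the stationary points. In particular, $\sigma(W_t)\to0$ implies that the distance from $W_t$ to the stationary set tends to zero.

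If $\nabla f$ exists and is $L_f$-Lipschitz, then
\[
\sigma(W)\le\dist\big(0,\nabla f(W)+\mathcal N_\cC(W)\big)\le\max(1,L_f)\,\sigma(W),
\]
so $\sigma$ is equivalent to the usual measure of stationarity. We state rates for
\[
\bar\sigma_T=\frac1T\sum_{t=T+1}^{2T}\sigma(W_t),
\]
the mean error of an iterate chosen uniformly from the second half of a run.

\section{Statement of main results}

\subsection{Setup and assumptions}

\begin{description}
\item[(A1)] The matrices $X_t$ and the support of $\pi$ lie in a fixed compact set. The set $\cC'$ is closed and nonempty, and either $\lambda>0$ or $\cC'$ is compact.
\item[(A2)] The set $\cC$ is a finite disjoint union of compact convex sets.
\item[(W)] We have $0\le w_{t+1}^{-1}-w_t^{-1}\le1$ for all $t\ge1$, and $w_t=O(t^{-\beta})$ for some $\beta\in(0,1]$.
\item[(M)] There is $K<\infty$ such that, for all measurable $g$ with $|g|\le1$ and all $s\ge0$, $m\ge1$, $p\ge2$,
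\[
\Big\|\sum_{k=s+1}^{s+m}\Big(g(X_k)-\int g\,d\pi\Big)\Big\|_{L^p}\le Kp^2\sqrt m.
\]
\item[(T)] The set $\cC$ and the restrictions of $f$ to closed balls are definable in an o-minimal expansion of the real field.
\end{description}

Assumption (W) holds for $w_t=t^{-\beta}$. Its first part says that the weights are non-increasing and that newer samples count at least as much in $f_t$ as older ones. The latter property is not listed in \cite{LNB}, but it is used in the proof of Lemma 7.7 there. The hypotheses of \cite{LNB} give $\sum w_t^2\sqrt t<\infty$, which forces $w_t=O(t^{-3/4})$.

Assumption (M) holds for cyclic sampling and random reshuffling of a finite data set, since the sums are then bounded. It also holds under geometric mixing.

\begin{prop}\label{prop:mixing}
Suppose that $(X_t)$ is adapted to a filtration $(\cF_t)$, and that
\[
\E\Big|\E[g(X_{s+k})\mid\cF_s]-\int g\,d\pi\Big|\le Ce^{-ck}
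\]
for all $s\ge0$, $k\ge1$ and $|g|\le1$. Then \textup{(M)} holds.
\end{prop}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Call a Markov chain \emph{uniformly ergodic} if its $k$-step distributions converge geometrically in total variation, uniformly in the initial state. The mixing hypothesis of \cite{LNB}, together with $\sum w_t=\infty$, makes the worst-case distance to stationarity smaller than $1/4$ at some time. By submultiplicativity the chain is then uniformly ergodic. So all data streams in \cite{LNB} satisfy (M).

We call a problem \emph{tame} if it satisfies (T). Suppose that $\cC$ and $\cC'$ are semialgebraic, so that $\ell$ is semialgebraic. Then (T) holds if $\pi$ has finite support. It also holds if $\pi$ has a semialgebraic density, because parametric integrals of semialgebraic functions are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{CM}. This use of \cite{CM} in stochastic optimization comes from \cite{BLP}.

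Finally, call a run \emph{nondegenerate} if there are $\kappa>0$ and $t_*$ such that $A_t\succeq\kappa I$ for all $t\ge t_*$. We do not assume that this event has probability one. We call the algorithm \emph{uniformly nondegenerate} if $\kappa$ and $t_*$ can be chosen non-random. This is automatic for $\rho>0$, since then $A_t\succeq\rho w_1I$.

\subsection{Statement of main results}

Our first result needs neither smoothness nor tameness.

\begin{theorem}\label{thm:general}
Assume \textup{(A1), (A2), (W)} and \textup{(M)}. The following hold for almost every nondegenerate run of \eqref{eq:omf}.
\begin{description}
\item[(i)] If $\beta>1/2$, then $f(W_t)$, $f_t(W_t)$ and $\hat f_t(W_t)$ converge to a common limit.
\item[(ii)] If $\beta>1/2$, then $\sigma(W_t)\to0$. If also $\nabla f$ exists and is Lipschitz, then $\nabla f(W_t)-\nabla\hat f_t(W_t)\to0$.
\item[(iii)] If $w_t=t^{-\beta}$ with $0<\beta<1$, then
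\[
\bar\sigma_T=O\big(T^{-(1-\beta)/2}+T^{-\beta/2}\log^4T\big).
\]
\end{description}
In the uniformly nondegenerate case, the bound in \textup{(iii)} also holds for $\E[\bar\sigma_T]$.
\end{theorem}

If almost every run is nondegenerate, (i) gives convergence of the expectations by bounded convergence. Taking $\beta=1/2$ in (iii) gives the rate $\tilde O(T^{-1/4})$, that is, the complexity $\tilde O(\eps^{-4})$. For tame problems each conclusion improves.

\begin{theorem}\label{thm:tame}
Assume \textup{(A1), (A2), (W), (M)} and \textup{(T)}. The following hold for almost every nondegenerate run of \eqref{eq:omf}.
\begin{description}
\item[(i)] The conclusions of Theorem \ref{thm:general} \textup{(i)--(ii)} hold for every $\beta>0$.
\item[(ii)] If $\beta>2/3$, then $W_t$ converges to a stationary point.
\item[(iii)] If $w_t=t^{-\beta}$ with $0<\beta<1$, then
\[
\bar\sigma_T=O\big(T^{-(1-\beta)}\log T+T^{-\beta/2}\log^4T\big).
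\]
\end{description}
In the uniformly nondegenerate case, the bound in \textup{(iii)} also holds for $\E[\bar\sigma_T]$.
\end{theorem}

The choice $\beta=2/3$ gives the rate $\tilde O(T^{-1/3})$. No power-law weights give a better exponent on the whole class of tame problems.

\begin{prop}\label{prop:sharp}
Let $\rho=0$, let $w_t=t^{-\beta}$ with $0<\beta<1$, and let $\alpha>\min(\beta/2,1-\beta)$. There is a uniformly nondegenerate instance, with semialgebraic constraints and finitely supported i.i.d.\ data, for which $T^\alpha\,\E[\bar\sigma_T]\to\infty$.
\end{prop}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Our last result allows the smallest eigenvalue of $A_t$ to tend to zero.

\begin{theorem}\label{thm:balanced}
Assume \textup{(A1)}, let $\cC$ be compact and convex, and take $\rho=0$ and $w_t=1/t$. Let $X_t=\varphi(Y_t)$ for a measurable map $\varphi$ and a uniformly ergodic Markov chain $(Y_t)$, and let $\pi$ be the stationary law of $X_t$. Then the conclusions of Theorem \ref{thm:general} \textup{(i)--(ii)} hold almost surely on the event that $A_t$ is invertible for at least one $t$.
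\end{theorem}

\section{Applications and examples}

Network Dictionary Learning \cite[Sec.~6]{LNB} runs \eqref{eq:omf} with $\rho=0$, $w_t=1/t$, nonnegative codes, and nonnegative dictionaries whose columns have norm at most one. Its data are a function of a motif-sampling chain on a finite set. The following strengthens \cite[Cor.~6.1]{LNB} and does not require the codes to be unique.

\begin{corollary}
Consider Network Dictionary Learning with $\lambda>0$ and an irreducible aperiodic sampling chain. Almost surely, if $A_t$ is ever invertible, then the dictionaries approach the stationary set of $f$. Almost every nondegenerate run converges to a single stationary dictionary.
\end{corollary}

\begin{proof}
The successive minibatches of samples form a finite irreducible aperiodic chain, which is uniformly ergodic. The constraints are semialgebraic and $\pi$ has finite support. Apply Theorems \ref{thm:balanced} and \ref{thm:tame} (ii).
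\end{proof}

The same argument covers the Gibbs sampler for the Ising model in \cite[Sec.~5]{LNB}. Since $\cC'$ need not be convex, our theorems also apply to codes with a bounded number of nonzero entries. They apply to sequential $k$-means as well, where $n=1$, $\lambda=0$ and $\cC'$ is the standard basis of $\R^r$.

Two examples mark the limits of the statements. In both, $r=1$, $\rho=0$, $w_t=1/t$, the codes are unconstrained, and $\cC$ is the unit ball. A data column $x$ then contributes $\|x\|^2-(|\langle x,W\rangle|-\lambda/2)_+^2/\|W\|^2$ to the loss at $W\ne0$.

\begin{example}\label{ex:singular}
Let $d=3$, $n=1$ and $\lambda=1/2$. Let $(X_t)_{t\ge0}$ move on the standard basis of $\R^3$, choosing one of the other two vectors uniformly at each step. Then $W_t=X_t/2$ is a valid run: $W_{t-1}$ is orthogonal to $X_t$, so $H_t$, $A_t$ and $B_t$ all vanish. The function $f$ is smooth near $W_t$, and $f(uX_t)=1-\frac13(1-\frac1{4u})^2$ has nonzero derivative at $u=1/2$. So the iterates stay in a finite set of non-stationary points. Also $\hat f_t(W_t)-f(W_t)=1/12$. Some nondegeneracy is therefore needed even for the statements about the losses. In \cite{LNB} it enters their proof through Proposition 7.3.
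\end{example}

\begin{example}
Let $d=n=2$ and $\lambda=1$, and let every $X_t$ have the columns $(1,2)^T$ and $(1,-2)^T$. If $W_0=(1,0)^T$, then $W_t=W_0$ and $A_t=1/2$ for all $t\ge1$. Near this point
\[
f(u,v)=10-\frac{2(u-1/2)^2+8v^2}{u^2+v^2},
\]
which decreases along the unit circle and increases towards the origin. Thus the limit can be a saddle point. The ``local extrema'' in \cite[Thm.~4.1]{LNB} should be read as stationary points, which is the property considered in the proof there.
\end{example}

\section{Proof of the main results}

\subsection{Preliminary bounds}

Let $\cD$ be a closed ball containing every point within distance one of $\cC$. For $W\in\cD$, all optimal codes lie in a fixed compact set: when $\lambda>0$, compare with any fixed element of $\cC'$. Hence there is $L\ge1$ such that $\ell(X,\cdot)$ and $q_t$ are bounded by $L$ and $L$-Lipschitz on $\cD$, and $A_t\preceq(L-1)I$. Define
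\[
\xi_t=\ell_t-f,\quad e_t=f_t-f,\quad h_t=\hat f_t-f_t,\quad G_t=h_t(W_t),\quad U_t=f(W_t)+G_t.
\]
Then $0\le G_t\le L$ and $U_t=\hat f_t(W_t)-e_t(W_t)$. Since $q_t\ge\ell_t$ with equality at $W_{t-1}$,
\begin{equation}\label{eq:h}
h_t\ge\Pi_{s,t}h_s\ge0\quad(s\le t),\qquad h_t(W_{t-1})=(1-w_t)G_{t-1}.
\end{equation}
Call $t\ge1$ a \emph{jump} if $W_t$ and $W_{t-1}$ lie in different components of $\cC$.

\begin{prop}\label{prop:step}
Let $t\ge1$.
\begin{description}
\item[(i)] $U_t-U_{t-1}+w_tG_{t-1}+\|W_t-W_{t-1}\|_{A_t}^2\le e_t(W_{t-1})-e_t(W_t)$.
\item[(ii)] If $t$ is not a jump, then $N_t:=-\nabla\hat f_t(W_t)\in\mathcal N_\cC(W_t)$, and $\hat f_t(W)\ge\hat f_t(W_t)+\|W-W_t\|_{A_t}^2$ for all $W$ in the component of $W_t$.
\end{description}
\end{prop}

\begin{proof}
We use the expansion
\begin{equation}\label{eq:taylor}
\hat f_t(W)=\hat f_t(W_t)+\langle\nabla\hat f_t(W_t),W-W_t\rangle+\|W-W_t\|_{A_t}^2.
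\end{equation}
At $W=W_{t-1}$ the linear term is nonnegative, by the last constraint in \eqref{eq:omf}. By \eqref{eq:h} the left side equals $U_{t-1}-w_tG_{t-1}+e_t(W_{t-1})$. This gives (i).

A minimizer of $\hat f_t$ on the component of $W_{t-1}$ satisfies the last constraint in \eqref{eq:omf}, by first-order optimality. So if $t$ is not a jump, $W_t$ is itself such a minimizer, and (ii) follows from \eqref{eq:taylor}.
\end{proof}

We measure functions on $\cD$ with the norms
\[
|g|_t=\sup_{\cD}|g|+\sup_{W,W'\in\cD}\frac{|g(W)-g(W')|}{\|W-W'\|+t^{-2}},
\]
which increase with $t$. The next lemma is the only probabilistic input to Theorems \ref{thm:general} and \ref{thm:tame}.

\begin{lemma}\label{lem:noise}
Assume \textup{(A1), (A2), (W)} and \textup{(M)}. There are $C_1\ge1$ and increasing events $\cG_T$, with $\P(\cG_T^c)=O(1/T)$, such that the following holds for $\eps_t=C_1t^{-\beta/2}\log^2t$. For large $T$, on $\cG_T$,
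\[
|e_s|_s\le\eps_s\quad\text{and}\quad|e_t-e_s|_s\le\eps_s\sqrt{\eta_{s,t}}\qquad\text{for all }T\le s<t.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

To pass from the gap $G_t$ to stationarity, consider the compact set
\[
\cZ=\{(W,N):W\in\cC,\ N\in\mathcal N_\cC(W),\ \|N\|\le L\}
\]
and, on it, the continuous nonnegative function
\begin{equation}\label{eq:Gamma}
\Gamma(W,N)=\max_{W'\in\cD}\Big[f(W')-f(W)+\langle N,W'-W\rangle-L\|W'-W\|^2\Big].
\end{equation}

\begin{prop}\label{prop:gap}
The following hold.
\begin{description}
\item[(i)] For $(W,N)\in\cZ$ there are $W'$ and $Z\in\partial f(W')$ with $\|W'-W\|+\|Z+N\|\le C\sqrt{\Gamma(W,N)}$. In particular, $\sigma(W)\le C\sqrt{\Gamma(W,N)}$.
\item[(ii)] If $t$ is not a jump, then $(W_t,N_t)\in\cZ$ and
\[
\Gamma(W_t,N_t)\le G_t+\min\Big(2\sup_\cD|e_t|,\ |e_t|_t^2+t^{-2}|e_t|_t\Big).
\]
\end{description}
\end{prop}

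\begin{proof}
(i) If $\Gamma\ge1$, take $W'=W$. Otherwise, let $W'\in\cD$ maximize the bracket in \eqref{eq:Gamma} minus $\|W'-W\|^2$. The maximum is nonnegative, so $\|W'-W\|^2\le\Gamma<1$ and $W'$ is interior to $\cD$. The Clarke subdifferential contains zero at a local maximum. So some $Z\in\partial f(W')$ satisfies $Z+N=2(L+1)(W'-W)$.

(ii) Since $f_t\le\hat f_t$,
\[
f(W')-f(W_t)\le\hat f_t(W')-\hat f_t(W_t)+G_t+e_t(W_t)-e_t(W').
\]
By \eqref{eq:taylor}, the bracket in \eqref{eq:Gamma} is at most $G_t+e_t(W_t)-e_t(W')-\|W'-W_t\|^2$. Both bounds follow.
\end{proof}

\subsection{A pathwise descent inequality}\label{sec:descent}

Put $\delta_t=\eps_t\log^2t$. Throughout this subsection we fix $\kappa>0$ and a run in $\cG_T$ with $A_t\succeq\kappa I$ for all $t\ge T$. We take $T$ larger than a threshold, so that in particular $\eps_t$ and $\delta_t$ are decreasing and less than one for $t\ge T$. The threshold and all constants may depend on $\kappa$, but not otherwise on the run or on $T$.

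\begin{lemma}\label{lem:key}
Suppose that $T\le a<b$, that $\eta_{a,b}\le1/2$, and that $[a,b]$ contains no jump. Then
\begin{description}
\item[(i)] $G_t+\|W_t-W_a\|^2\le C(G_b+\delta_a^2)$ for $a\le t\le b$;
\item[(ii)] $U_b-U_a\le-\frac12\eta_{a,b}G_a+C\delta_a(\sqrt{G_b}+\delta_a)$.
\end{description}
\end{lemma}

\begin{proof}
By (W), $w_t\ge1/(t+w_1^{-1})$, so $b\le2a+w_1^{-1}$. Hence $\Lambda:=2+\log_2(b-a)\le C\log a$. Set
\[
M=\max_{a\le s<t\le b}\frac{\|W_t-W_s\|+a^{-2}}{\sqrt{\eta_{s,t}}},\qquad\zeta=\Lambda\eps_aM,
\]
and note that $\Lambda\zeta\le C\delta_aM$. Below, $a\le s<t\le b$.

\emph{Step 1: the noise.} Define
\[
R_{s,t}=\sum_{k=s+1}^t\big[(e_k-e_s)(W_{k-1})-(e_k-e_s)(W_k)\big].
\]
Lemma \ref{lem:noise} gives $|R_{s,s+1}|\le\eps_aMw_{s+1}$. For $s<u<t$, telescoping gives
\[
R_{s,t}-R_{s,u}-R_{u,t}=(e_u-e_s)(W_u)-(e_u-e_s)(W_t).
\]
The right side has absolute value at most $\eps_aM\sqrt{\eta_{s,u}\eta_{u,t}}\le\eps_aM\eta_{s,t}$. By induction on $i$, we get $|R_{s,t}|\le(1+i)\eps_aM\eta_{s,t}$ whenever $t-s\le2^i$. Thus $|R_{s,t}|\le\zeta\eta_{s,t}$.

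Let $\bar G_{s,t}=\eta_{s,t}^{-1}\sum_{k=s+1}^tw_kG_{k-1}$. Summing Proposition \ref{prop:step} (i) now yields
\begin{equation}\label{eq:sum}
U_t-U_s+\eta_{s,t}\bar G_{s,t}\le e_s(W_s)-e_s(W_t)+\zeta\eta_{s,t}.
\end{equation}

\emph{Step 2: the gap controls the past.} By \eqref{eq:h} and Proposition \ref{prop:step} (ii) at time $s$,
\begin{align*}
\frac{G_t}{1-\eta_{s,t}}\ge h_s(W_t)&=\hat f_s(W_t)-f(W_t)-e_s(W_t)\\
&\ge U_s+e_s(W_s)+\kappa\|W_t-W_s\|^2-U_t+G_t-e_s(W_t).
\end{align*}
Subtract $G_t$, insert \eqref{eq:sum}, and divide by $\eta_{s,t}$. This gives
\begin{equation}\label{eq:twotime}
\kappa\frac{\|W_t-W_s\|^2}{\eta_{s,t}}+\bar G_{s,t}\le\frac{G_t}{1-\eta_{s,t}}+\zeta.
\end{equation}

\emph{Step 3: the gap cannot fall quickly.} By \eqref{eq:twotime}, $G_t-\bar G_{s,t}\ge-\eta_{s,t}\bar G_{s,t}-\zeta$. The weights are non-increasing, so for $t<b$,
\[
\bar G_{s,t+1}=\bar G_{s,t}+\frac{w_{t+1}}{\eta_{s,t+1}}(G_t-\bar G_{s,t})\ge(1-w_{t+1})\bar G_{s,t}-\frac{\zeta}{t+1-s}.
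\]
Iterating from $\bar G_{s,s+1}=G_s$, we find
\begin{equation}\label{eq:average}
\bar G_{s,b}\ge\tfrac12G_s-\Lambda\zeta.
\end{equation}
Together with \eqref{eq:twotime} at $t=b$, this shows that
\begin{equation}\label{eq:max}
\max_{a\le s\le b}G_s\le4G_b+4\Lambda\zeta.
\end{equation}

\emph{Step 4: closing the estimate.} Insert \eqref{eq:max} into \eqref{eq:twotime}. Since $a^{-4}/\eta_{s,t}\le Ca^{-3}\le C\delta_a^2$, we obtain $M^2\le C(G_b+\delta_aM+\delta_a^2)$. Therefore $M\le C(\sqrt{G_b}+\delta_a)$, and (i) follows from \eqref{eq:max} and the definition of $M$. For (ii), combine \eqref{eq:sum} and \eqref{eq:average} at $(s,t)=(a,b)$ with the bound $|e_a(W_a)-e_a(W_b)|\le\eps_aM$.
\end{proof}

Next we divide time into blocks and take the jumps into account.

\begin{lemma}\label{lem:blocks}
There are times $T\le t_0<t_1<\cdots$, none of them a jump, with $t_0\le T+C$ and $1/4\le\eta_{t_j,t_{j+1}}\le1/2$, for which the following hold. Let $g_j=\sqrt{G_{t_j}}$, and let $\chi_j$ be the indicator that $[t_j,t_{j+1}]$ contains a jump.
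\begin{description}
\item[(i)] There are $\Phi_j\in[0,2L]$ with $|\Phi_j-f(W_{t_j})|\le g_j^2$ and
\begin{equation}\label{eq:descent}
\Phi_{j+1}\le\Phi_j-c(g_j^2+\chi_j)+C\delta_{t_j}^2.
\end{equation}
\item[(ii)] If $\chi_j=0$ and $t_j\le t\le t_{j+1}$, then
\[
\sqrt{G_t}+\|W_t-W_{t_j}\|+\sqrt{\Gamma(W_t,N_t)}\le C(g_{j+1}+\delta_{t_j}).
\]
\end{description}
\end{lemma}

\begin{proof}
If $\cC$ has several components, let $4c_0$ be $\kappa$ times the squared minimal distance between them. Otherwise there are no jumps, and we take $c_0=1$. By Proposition \ref{prop:step} (i), for $t\ge T$,
\begin{equation}\label{eq:jump}
U_t-U_{t-1}\le2\eps_t-4c_0\mathbf 1(t\text{ is a jump}).
\end{equation}
Since $U_t\in[0,2L]$ and $T$ is large, the number of consecutive jumps is bounded. Let $t_0$ be the first non-jump time from $T$ on, and let $t_{j+1}$ be the first non-jump time with $\eta_{t_j,t_{j+1}}\ge1/4$. These times satisfy the stated bounds because $w_t\to0$. Part (ii) follows from Lemma \ref{lem:key} (i), Lemma \ref{lem:noise} and Proposition \ref{prop:gap} (ii).

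For (i), fix $c=\min\{1/16,\,2c_0/(2L+1)\}$ and put $\Phi_j=U_{t_j}-cg_j^2$. If $\chi_j=0$, then Lemma \ref{lem:key} (ii) and Young's inequality give
\[
U_{t_{j+1}}-U_{t_j}\le-\tfrac18g_j^2+cg_{j+1}^2+C\delta_{t_j}^2,
\]
which implies \eqref{eq:descent}.

Suppose instead that the block contains $k\ge1$ jumps. It splits into at most $k+1$ intervals without jumps and at most $2k$ single steps that begin or end at a jump. Apply Lemma \ref{lem:key} (ii) to the former and \eqref{eq:jump} to the latter. For large $T$ this gives
\[
U_{t_{j+1}}-U_{t_j}\le k(C\delta_{t_j}-4c_0)\le-2c_0.
\]
Hence $\Phi_{j+1}-\Phi_j\le-2c_0+cL\le-c(g_j^2+1)$.
\end{proof}

We will also use the following consequence of $\eta_{t_j,t_{j+1}}\ge1/4$. If $(v_t)_{t\ge t_j}$ is nonnegative and non-increasing, then
\begin{equation}\label{eq:compare}
\sum_{i>j}v_{t_i}\le4\sum_{t>t_j}w_tv_t.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
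For almost every nondegenerate run, the standing assumptions of this subsection hold for some $\kappa$ and all large $T$.

Let $\beta>1/2$. Then $\sum_tw_t\delta_t^2<\infty$, so $\sum_j\delta_{t_j}^2<\infty$ by \eqref{eq:compare}. It follows from \eqref{eq:descent} that
\begin{equation}\label{eq:conv}
\Phi_j\text{ converges},\qquad g_j\to0,\qquad\chi_j=0\text{ for all large }j.
\end{equation}
By Lemma \ref{lem:blocks}, $f(W_t)$ converges, $G_t\to0$ and $\Gamma(W_t,N_t)\to0$. Since $\sup_\cD|e_t|\to0$, this proves (i). Part (ii) follows from Proposition \ref{prop:gap} (i) with $N=N_t$.

For (iii), let $m$ be the first index with $t_m\ge2T$. Then $1\le m\le CT^{1-\beta}$, and each of the first $m$ blocks has length at most $CT^\beta$. Summing \eqref{eq:descent} gives
\begin{equation}\label{eq:squares}
\sum_{j\le m}(g_j^2+\chi_j)\le C(1+m\delta_T^2).
\end{equation}
On blocks without jumps, bound $\sigma(W_t)$ by Lemma \ref{lem:blocks} (ii) and Proposition \ref{prop:gap} (i). At the other times, use that $\sigma$ is bounded, and count the blocks with jumps by \eqref{eq:squares}. We obtain
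\begin{equation}\label{eq:window}
\bar\sigma_T\le CT^{\beta-1}\Big(1+\sum_{j\le m}g_j\Big)+C\delta_T.
\end{equation}
By \eqref{eq:squares} and the Cauchy--Schwarz inequality, $\sum_{j\le m}g_j\le C(\sqrt m+m\delta_T)$. This proves (iii). In the uniformly nondegenerate case, the constants and the threshold for $T$ are non-random, and $\cG_T^c$ contributes $O(1/T)$ to $\E[\bar\sigma_T]$.
\end{proof}

\subsection{Convergence of the dictionaries}

We use three standard properties of o-minimal structures \cite[Chs.~1, 3, 6, 7]{vdD}. Sets and maps given by first-order formulas in definable ones are definable, and definable subsets of $\R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function of $u>0$ is $C^1$ and monotone for all small $u$.

The next lemma is an inequality of Kurdyka--{\L}ojasiewicz type \cite{Kurdyka,BDLS} for $\Gamma$. We give a direct proof.

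\begin{lemma}\label{lem:KL}
Assume \textup{(A1), (A2)} and \textup{(T)}.
\begin{description}
\item[(i)] Let $u_*\in\R$ and $\theta\in[1/2,1)$. There are $u_0>0$ and a non-decreasing $\psi:(0,u_0)\to(0,\infty)$, with $\psi(u)\le u^\theta$ and $\int_0^{u_0}du/\psi(u)<\infty$, such that
\[
\psi(|f(W)-u_*|)\le\sqrt{\Gamma(W,N)}
\]
for all $(W,N)\in\cZ$ with $0<|f(W)-u_*|<u_0$.
\item[(ii)] There is a finite set $\Sigma\subset\R$ such that $\dist(f(W),\Sigma)\le C\sqrt{\Gamma(W,N)}$ on $\cZ$.
\end{description}
\end{lemma}

\begin{proof}
Let $z=(W,N)$ and $\tilde z=(\tilde W,\tilde N)$ belong to $\cZ$. If $W$ and $\tilde W$ lie in the same component, then $\langle\tilde N,\tilde W-W\rangle\ge0$, and \eqref{eq:Gamma} gives
\[
f(\tilde W)-f(W)\le\Gamma(z)+\langle\tilde N-N,\tilde W-W\rangle+L\|\tilde W-W\|^2.
\]
Distinct components are at positive distance and $f$ is bounded on $\cC$. So there is $C_2\ge1$ such that in all cases
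\begin{equation}\label{eq:twopoint}
f(\tilde W)-f(W)\le\Gamma(z)+C_2\|\tilde z-z\|^2.
\end{equation}

Fix a sign $\pm$. The compact set $\{(W,N)\in\cZ:f(W)=u_*\pm u\}$ is either empty for all small $u>0$ or nonempty for all small $u>0$. In the first case put $\psi_\pm(u)=u^\theta$.

In the second case, choose definably a minimizer $z(u)$ of $\Gamma$ on this set. For some $u_0\le1$, the curve $z$ is $C^1$ on $(0,2u_0]$, and its coordinates and its speed $\|z'\|$ are monotone there. The coordinates are bounded, so the speed is integrable. Hence
\[
\omega(u)=u^{-\theta}+\max_{u\le v\le2u_0}\|z'(v)\|
\]
is non-increasing and integrable. For $u<u_0$ put $\tau=1/(2C_2\,\omega(u/2)^2)$, and note that $\tau\le u/2$. Applying \eqref{eq:twopoint} to $z=z(u)$ and $\tilde z=z(u\pm\tau)$ gives
\[
\tau\le\Gamma(z(u))+C_2\tau^2\omega(u/2)^2=\Gamma(z(u))+\tau/2.
\]
Thus $\sqrt{\Gamma(z(u))}\ge\psi_\pm(u):=1/(2\sqrt{C_2}\,\omega(u/2))$. Taking $\psi=\min(\psi_+,\psi_-)$ proves (i).

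By monotonicity, $u/\psi(u)\le\int_0^{u_0}dv/\psi(v)$. So each $u_*$ has a neighborhood such that $|f(W)-u_*|\le C\sqrt{\Gamma(W,N)}$ whenever $f(W)$ lies in it. Cover $f(\cC)$ by finitely many of these neighborhoods, and let $\Sigma$ be the set of their centers.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tame}}]
We work in the setting of Subsection \ref{sec:descent} and put $y_j=g_j+\delta_{t_j}$. Proposition \ref{prop:gap} (ii) gives $\sqrt{\Gamma(W_{t_j},N_{t_j})}\le Cy_j$. Since $g_j$ is bounded, Lemma \ref{lem:KL} (ii) then gives
\begin{equation}\label{eq:dist}
\dist(\Phi_j,\Sigma)\le Cy_j.
\end{equation}

(i) We use the upcrossing argument familiar from stochastic approximation (see, e.g., \cite{DDKL}). If $\Phi_j$ does not converge, choose $u\notin\Sigma$ strictly between its lower and upper limits. Then $\Phi_j\le u<\Phi_{j+1}$ for infinitely many $j$. Along these indices $\Phi_j\to u$ by \eqref{eq:descent}, so $\liminf g_j>0$ by \eqref{eq:dist}. But then \eqref{eq:descent} gives $\Phi_{j+1}<\Phi_j$ for the large ones, a contradiction. Thus $\Phi_j$ converges, and \eqref{eq:descent} gives the rest of \eqref{eq:conv}. We conclude as in the proof of Theorem \ref{thm:general}.

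(ii) Since $\beta>2/3$, we can choose $\theta\in[1/2,1)$ with $\beta+\theta(2\beta-1)>1$. Let $Q_j=\sum_{i\ge j}\delta_{t_i}^2$. Applying \eqref{eq:compare} twice, we get
\[
Q_j\le Ct_j^{1-2\beta}\log^8t_j\qquad\text{and}\qquad\sum_jQ_j^\theta<\infty.
\]
Let $u_*=\lim_j\Phi_j$, and take $\psi$ from Lemma \ref{lem:KL} (i). With $C$ as in \eqref{eq:descent}, set $x_j=\Phi_j-u_*+(C+1)Q_j$. Then $x_j\to0$ and $x_j-x_{j+1}\ge cy_j^2>0$, so $x_j>0$. Moreover,
\[
x_j\le|f(W_{t_j})-u_*|+g_j^2+(C+1)Q_j.
\]
All three terms tend to zero, and one of them is at least $x_j/3$. Using Lemma \ref{lem:KL} (i) for the first and $\psi(u)\le u^\theta$ for the other two, we find $\psi(x_j/3)\le C(y_j+Q_j^\theta)$ for large $j$. Therefore
\[
\int_{x_{j+1}}^{x_j}\frac{du}{\psi(u/3)}\ge\frac{cy_j^2}{y_j+Q_j^\theta}\ge c(y_j-Q_j^\theta).
\]
The left side is summable, so $\sum_jy_j<\infty$. By \eqref{eq:conv} and Lemma \ref{lem:blocks} (ii),
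\[
\sum_j\ \max_{t_j\le t\le t_{j+1}}\|W_t-W_{t_j}\|<\infty.
\]
Hence $W_t$ converges. The limit is stationary by (i).

(iii) Write $\delta=\delta_T$ and define
\[
\Psi(u)=\int_0^u\frac{dv}{\dist(v,\Sigma)+\delta}.
\]
This function is increasing and $\delta^{-1}$-Lipschitz. Since $\Sigma$ is finite, $\Psi(2L)=O(\log T)$.

Let $c,C$ be the constants in \eqref{eq:descent}. If $cg_j^2\ge2C\delta^2$, then $\Phi_{j+1}\le\Phi_j-cg_j^2/2$. By \eqref{eq:dist}, the denominator above is $O(g_j)$ on $[\Phi_j-cg_j^2/2,\Phi_j]$. So $\Psi(\Phi_j)-\Psi(\Phi_{j+1})\ge c'g_j$ for a constant $c'>0$. In the other case, $g_j=O(\delta)$ and $\Psi(\Phi_{j+1})-\Psi(\Phi_j)\le C\delta$. In both cases,
\[
c'g_j\le\Psi(\Phi_j)-\Psi(\Phi_{j+1})+O(\delta).
\]
Thus $\sum_{j\le m}g_j=O(\log T+m\delta_T)$, and \eqref{eq:window} proves (iii). The bound in expectation follows as before.
\end{proof}

\subsection{Convergence without uniform strong convexity}

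The idea is that running averages of $f(W_t)$ are almost decreasing, wherever they are started. So no late value of $f(W_t)$ can lie much below their common limit.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:balanced}}]
Let $\cF_t=\sigma(Y_0,\dots,Y_t)$ be the history of the chain, and put
\[
S_t=tA_t=\sum_{k\le t}H_kH_k^T,\qquad F_t=t\hat f_t=\sum_{k\le t}q_k,\qquad\Delta_t=W_t-W_{t-1}.
\]
There are no jumps, so $W_t$ minimizes $F_t$ on $\cC$. Taking a countable union, it suffices to work on the event $\{S_{s_0}\succeq\mu I\}\in\cF_{s_0}$ for fixed $s_0\ge1$ and $\mu>0$. All statements below refer to this event.

\emph{Step 1: stability on average.} For $t>s_0$ let $\nu_t=\tr(H_t^TS_t^{-1}H_t)$. By Proposition \ref{prop:step} (ii) and the minimality of $W_{t-1}$ for $F_{t-1}$,
\[
\|\Delta_t\|_{S_t}^2\le F_t(W_{t-1})-F_t(W_t)\le q_t(W_{t-1})-q_t(W_t)\le C\|\Delta_tH_t\|\le C\|\Delta_t\|_{S_t}\sqrt{\nu_t}.
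\]
Hence $\|\Delta_t\|^2\le C\nu_t$. As in the analysis of least squares \cite{LW},
\[
\nu_t=\tr(I-S_t^{-1}S_{t-1})\le\log\det S_t-\log\det S_{t-1}.
\]
For $s\ge s_0$ we have $S_{s+m}\preceq(1+Cm)S_s$, and therefore
\begin{equation}\label{eq:logdet}
\sum_{k=s+1}^{s+m}\|\Delta_k\|^2\le C\log(1+m).
\end{equation}

We also need $\Delta_t\to0$. The matrices $S_t^{-1}$ decrease to some $V\succeq0$, and $\sum_{k\le t}\tr(H_k^TVH_k)=\tr(VS_t)\le r$. So $\nu_t\le\tr(H_t^TVH_t)+C\|S_t^{-1}-V\|\to0$, as required.

\emph{Step 2: the noise.} For $s\ge s_0$ and $m\ge1$ let
\[
D_{s,m}=\Big|\sum_{k=s+1}^{s+m}\xi_k(W_{k-1})\Big|+\sup_{W\in\cD}\Big|\sum_{k=s+1}^{s+m}\xi_k(W)\Big|.
\]
We claim that, with $\alpha=1/(2dr+2)$,
\begin{equation}\label{eq:D}
\E[D_{s,m}\mid\cF_s]\le Cm^{1-\alpha}.
\end{equation}
We use the Poisson equation, as in \cite{BMP}. By uniform ergodicity, the function $v(y,W)=\sum_{i\ge1}\E[\xi_i(W)\mid Y_0=y]$ is bounded, and it is Lipschitz in $W\in\cD$ uniformly in $y$. The variables
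\[
d_k(W)=\xi_k(W)+v(Y_k,W)-v(Y_{k-1},W)
\]
are bounded and have mean zero given $\cF_{k-1}$. The first sum in $D_{s,m}$ differs from the martingale $\sum_kd_k(W_{k-1})$ by at most $C(1+\sum_k\|\Delta_k\|)$. By \eqref{eq:logdet}, its absolute value has conditional mean at most $C\sqrt{m\log(1+m)}$.

For fixed $W$, the same decomposition gives the bound $C\sqrt m$ for the second sum. Using a net of $\cD$ with mesh $m^{-\alpha}$, the supremum has conditional mean at most $C(m^{\alpha dr+1/2}+m^{1-\alpha})$. This proves \eqref{eq:D}.

It follows that $\sum_mD_{s,m}/m^2<\infty$ almost surely. Since $|D_{s,m+1}-D_{s,m}|\le C$, this forces $D_{s,m}/m\to0$. In particular, $\sup_\cD|e_t|\to0$.

\emph{Step 3: running averages.} For $t=s+m$ we have
\begin{equation}\label{eq:leader}
\sum_{k=s+1}^t\ell_k(W_t)\le F_t(W_t)-F_s(W_s)\le\sum_{k=s+1}^t\ell_k(W_{k-1}).
\end{equation}
The first inequality uses $F_s(W_t)\ge F_s(W_s)$ and $q_k\ge\ell_k$. The second follows by summing $F_k(W_k)\le F_k(W_{k-1})=F_{k-1}(W_{k-1})+\ell_k(W_{k-1})$.

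Let $\bar f_{s,m}=m^{-1}\sum_{k=s}^{s+m-1}f(W_k)$. Then \eqref{eq:leader} gives $f(W_{s+m})\le\bar f_{s,m}+D_{s,m}/m$, and so
\begin{equation}\label{eq:mono}
\bar f_{s,m+1}\le\bar f_{s,m}+D_{s,m}/m^2.
\end{equation}
Thus $\bar f_{s,m}$ converges almost surely as $m\to\infty$. The limit $f_\infty$ is the Ces\`aro limit of $f(W_t)$, so it does not depend on $s$. By \eqref{eq:leader},
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}f(W_t)\le f_\infty,\qquad\limsup_{t\to\infty}\hat f_t(W_t)\le f_\infty.
\end{equation}

\emph{Step 4: the lower limit.} Fix $m$. By \eqref{eq:mono}, $f_\infty\le\bar f_{s,m}+\sum_{i\ge m}D_{s,i}/i^2$. Taking conditional expectations and using \eqref{eq:D},
\[
\E[f_\infty\mid\cF_s]\le f(W_s)+\E\big[\,|\bar f_{s,m}-f(W_s)|\ \big|\ \cF_s\big]+Cm^{-\alpha}.
\]
Since $\Delta_t\to0$, we have $\bar f_{s,m}-f(W_s)\to0$ as $s\to\infty$. Recall that if uniformly bounded variables satisfy $Z_s\to Z$ almost surely, then $\E[Z_s\mid\cF_s]\to\E[Z\mid\cF_\infty]$ almost surely \cite[Sec.~4.6]{Durrett}. Applying this to both conditional expectations gives $f_\infty\le\liminf_sf(W_s)+Cm^{-\alpha}$.

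Letting $m\to\infty$ and using \eqref{eq:limsup}, we get $f(W_t)\to f_\infty$. Then $f_t(W_t)\to f_\infty$ by Step 2. Since $\hat f_t\ge f_t$, \eqref{eq:limsup} also gives $\hat f_t(W_t)\to f_\infty$. Hence $G_t\to0$, and Proposition \ref{prop:gap} completes the proof.
\end{proof}

\appendix

\section{Auxiliary proofs}\label{app}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:mixing}}]
We use Gordin's martingale decomposition. Let $\tilde g=g-\int g\,d\pi$ and $v_k=\sum_{i\ge1}\E[\tilde g(X_{k+i})\mid\cF_k]$. The $i$th term is bounded by $2$ and has $L^1$ norm at most $Ce^{-ci}$. So its $L^p$ norm is at most $Ce^{-ci/p}$, and $\|v_k\|_{L^p}\le Cp$.

The variables $d_k=\tilde g(X_k)+v_k-v_{k-1}$ are martingale differences with $\|d_k\|_{L^p}\le Cp$. Burkholder's inequality \cite{Burkholder} gives
\[
\Big\|\sum_{k=s+1}^{s+m}d_k\Big\|_{L^p}\le(p-1)\Big\|\sum_{k=s+1}^{s+m}d_k^2\Big\|_{L^{p/2}}^{1/2}\le Cp^2\sqrt m.
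\]
The sum in (M) differs from this one by $v_s-v_{s+m}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:noise}}]
For a constant $C_0$ to be chosen, let $\cG_T$ be the event that
\begin{equation}\label{eq:good}
\Big|\sum_{k=s+1}^t\xi_k\Big|_t\le C_0\sqrt{t-s}\,\log^2t\qquad\text{for all }t\ge T,\ 0\le s<t.
\end{equation}
Fix $t\ge3$ and a net of $\cD$ with mesh $t^{-3}$ and $O(t^{3dr})$ points. For distinct net points $W,W'$, apply (M) to the functions
\[
\frac{\ell(\cdot,W)}{L}\qquad\text{and}\qquad\frac{\ell(\cdot,W)-\ell(\cdot,W')}{L\|W-W'\|}
\]
with $p=(6dr+3)\log t$. By Markov's inequality, each centered sum exceeds $eKp^2\sqrt{t-s}$ in absolute value with probability at most $t^{-6dr-3}$. There are $O(t^{6dr+1})$ choices of the function and of $s$. Moving a point of $\cD$ to the net changes $\sum_{k=s+1}^t\xi_k$ by at most $2Lt^{-2}$. So for a suitable $C_0$, the bound \eqref{eq:good} fails at time $t$ with probability $O(t^{-2})$. Hence $\P(\cG_T^c)=O(1/T)$.

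To pass to weighted sums we sum by parts, as in \cite[Lem.~B.7]{Mairal}. Fix $t\ge T$ and $0\le s<t$. By (W), the numbers $b_k=w_k\Pi_{k,t}$ are non-decreasing in $k\in(s,t]$. Put $b_s=0$ and $c_i=b_i-b_{i-1}\ge0$. Then
\[
\sum_{k=s+1}^tb_k\xi_k=\sum_{i=s+1}^tc_i\sum_{k=i}^t\xi_k,\qquad\sum_ic_i=w_t,\qquad\sum_ic_i(t-i+1)=1-\Pi_{s,t}.
\]
By \eqref{eq:good} and the Cauchy--Schwarz inequality,
\[
|e_t-\Pi_{s,t}e_s|_t=\Big|\sum_{k=s+1}^tb_k\xi_k\Big|_t\le C_0\sqrt{w_t(1-\Pi_{s,t})}\,\log^2t.
\]
First take $s=0$. Since $e_0=-f$ and $\Pi_{0,t}\le\Pi_{1,t}\le w_t/w_1$, we get $|e_t|_t\le Ct^{-\beta/2}\log^2t$. For $s\ge T$ it follows that
\[
|e_t-e_s|_s\le(1-\Pi_{s,t})|e_s|_s+C_0\sqrt{w_t(1-\Pi_{s,t})}\,\log^2t.
\]
Finally, $1-\Pi_{s,t}\le\min(1,\eta_{s,t})\le\sqrt{\eta_{s,t}}$, and $t^{-\beta/2}\log^2t$ is decreasing for large $t$. Both bounds therefore hold when $C_1$ is large enough.
\end{proof}

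\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
Both instances have $d=r=1$ and $\lambda=0$.

Suppose first that $\alpha>\beta/2$. Take $n=1$, $\cC'=\{1\}$ and $\cC=[-2,2]$, and let the $X_t$ be independent uniform signs. Then $A_t=1$, $W_t=(1-w_t)W_{t-1}+w_tX_t$ and $f(W)=1+W^2$, so $\sigma(W_t)=|W_t|$. The recursion $\E W_t^2=(1-w_t)^2\E W_{t-1}^2+w_t^2$ gives $\E W_t^2\ge w_t/2$ by induction. By Khintchine's inequality, $\E|W_t|\ge c\sqrt{w_t}$. Hence $\E[\bar\sigma_T]\ge cT^{-\beta/2}$.

Now suppose that $\alpha>1-\beta$. Choose an even $k\ge4$ with $(1-\beta)\frac{k-1}{k-2}<\alpha$. Take $n=2$ and $X_t=(2,0)$ for all $t$. Define
\[
\phi(u)=\frac{(u-1)^k-1}{u},\qquad b(u)=\frac{u\phi'(u)-\phi(u)}4,\qquad H(u)=\Big(b(u),\sqrt{\phi'(u)-b(u)^2}\Big).
\]
We have $\phi'(1)=1$, $\phi''(1)=-2$ and $b(1)=1/2$. So for small $\gamma>0$, on the interval $J=[1-2\gamma,1+2\gamma]$ the curve $H$ is well defined, $\phi$ is strictly concave, and $1/2\le\phi'\le2$. Let $\cC'=H(J)$, $\cC=[1-\gamma,1+\gamma]$ and $W_0=1+\gamma/2$. Then
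\[
\|X_t-WH(u)\|^2=4+W\big[\phi(u)+\phi'(u)(W-u)\big].
\]
For $W\in J$, strict concavity shows that the minimum over $u\in J$ is attained only at $u=W$. Thus $f(W)=3+(W-1)^k$ on $J$, and $A_t\in[1/2,2]$ for $t\ge1$.

While the iterates are interior to $\cC$, we have $W_t=B_t/A_t=W_{t-1}-w_tf'(W_{t-1})/(2A_t)$. In terms of $x_t=W_t-1$,
\[
x_t=x_{t-1}\Big(1-\frac{kw_t}{2A_t}x_{t-1}^{k-2}\Big).
\]
For small $\gamma$, induction gives $0<x_t\le\gamma/2$ and $x_t^{2-k}\le x_{t-1}^{2-k}+Cw_t$. Hence $x_t\ge ct^{-(1-\beta)/(k-2)}$. In the definition of $\sigma(W_t)$, either $|W'-W_t|\ge x_t/2$ or $f'(W')\ge k(x_t/2)^{k-1}$. Therefore
\[
\sigma(W_t)\ge cx_t^{k-1}\ge ct^{-(1-\beta)(k-1)/(k-2)},
\]
and $T^\alpha\bar\sigma_T\to\infty$ by the choice of $k$.
\end{proof}

\end{document}
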